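# Strong Convergence of Stochastic Approximation With an Arbitrary Set of Roots When the Mean Flow Contracts Areas

Claude

*Autonomous unpublished manuscript*

## Summary

We study Robbins–Monro procedures in $\mathbf R^m$ with a Lipschitz regression function. The mean flow is assumed to contract two-dimensional areas exponentially on a convex invariant set containing the approximations. This is a multivariate form of Dulac's criterion. Nothing is assumed about the set of roots, and the procedure need not be Markov.

We prove that a closed curve made of pieces of trajectories and of jumps has diameter at most a constant times the total length of the jumps. The constant does not depend on $m$. Consequently, if the noise accumulated over consecutive time windows is summable, the procedure almost surely either converges to a single root or tends to infinity. The second alternative is impossible if all trajectories in the invariant set visit one bounded set.

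For martingale noise of bounded variance and non-increasing Robbins–Monro steps, the condition $\sum\gamma_t^{3/2}<\infty$ suffices and cannot be weakened. If the Jacobian is $\alpha$-Hölder, the exact condition for the same dichotomy is $\sum\gamma_t^{(3+\alpha)/2}<\infty$, which is the classical one for $\alpha=1$.

**Key words:** stochastic approximation, non-isolated roots, strong convergence, Dulac's criterion, non-Markov noise, generalized urn scheme, fictitious play.

## 1 Motivation and formulation of the problem

Let $g:\mathbf R^m\to\mathbf R^m$ be a regression function with Lipschitz constant $L>0$, whose values are observed with errors $U^t$. To find a root, one forms the approximations

$$X^{t+1}=X^t+\gamma_t\,[\,g(X^t)+U^t\,],\qquad t\ge1. \tag{1}$$

Throughout, the step-sizes are positive numbers such that

$$\sum\gamma_t=\infty,\qquad \sum\gamma_t^2<\infty. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm and $\Phi_s$ for the flow of the system

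$$\frac{dx}{ds}=g(x). \tag{3}$$

In urn schemes and models of learning in games, $g$ has many roots and is not a gradient. Kaniovski [7] proposed to derive convergence of (1) from convergence of the trajectories of (3). He assumed independent noise and finitely many roots, each linearly stable or linearly unstable. His model case was learning in $2\times2$ games [8], where Dulac's criterion excludes cycles and phase polygons. He pointed to the lack of a comparable criterion in higher dimensions, and to non-Markov procedures as a further problem.

The argument in [7] discards unstable roots as limits of (3) because they are not limits of (1). It therefore does not exclude motion of the procedure along a phase polygon, and we shall not rely on it.

For the differential equation, a multivariate Dulac criterion is due to Smith [14] and to Li and Muldowney [9]: bounded trajectories of a $C^1$ system that contracts areas on a convex domain converge. Such systems are now called 2-contractive [18]. Anikushin [1] studies the criterion for attractors in metric spaces, together with Lyapunov functions and the absence of chain recurrence.

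When (3) has no nontrivial chain recurrence, Benaïm's theorem [2] shows that a bounded procedure approaches a connected *set* of roots. Convergence to a *point* needs more. A Lyapunov function does not give it, since even a smooth gradient trajectory can spiral towards a circle of roots [10]. The known results use dimension one [6], countability of the set of roots [4], a monotonicity property [13], or a Łojasiewicz inequality [3, 16].

Here we prove convergence to a point under the following hypotheses. Let $Q=[0,1]^2$, and define the area of a Lipschitz map $F:Q\to\mathbf R^m$ by $a(F)=\int_Q|\partial_1F\wedge\partial_2F|$.

**B1.** There is a closed convex set $K$ with non-empty interior such that $\Phi_s(K)\subset K$ for $s\ge0$ and, with probability 1, $X^t\in K$ for all large $t$.

**B2.** There are $M,c>0$ such that $a(\Phi_s\circ F)\le Me^{-cs}a(F)$ for all $s\ge0$ and all Lipschitz $F:Q\to K$.

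Divide time into windows. Put $t_0=1$, and let $t_{k+1}$ be the first index for which $\tau_k=\sum_{t_k\le t<t_{k+1}}\gamma_t\ge1/(4L)$. Set

$$N_k=\max_{t_k<j\le t_{k+1}}\Big|\sum_{t_k\le t<j}\gamma_tU^t\Big|.$$

**B3.** $\sum_kN_k<\infty$ with probability 1.

We shall show that *under B1–B3, with probability 1, either $X^t$ converges to a root or $|X^t|\to\infty$* (Theorem 2). If all trajectories in $K$ visit one bounded set, the procedure converges. Boundedness is then a conclusion, although for general systems even global stability does not protect against integrable perturbations [15]. Theorems 3 and 4 determine the exact conditions on the steps.

Let us comment on the hypotheses. In B1 one may take $K=\mathbf R^m$, or the simplex of an urn scheme. Condition B2 is vacuous for $m=1$. In Section 4 we derive it from a pointwise inequality, which for $m=2$ is Dulac's. We also show that, for $C^1$ systems on compact $K$, it amounts to Kaniovski's hypothesis that all trajectories converge, together with one inequality for the eigenvalues at the roots.

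Condition B3 concerns sample paths only. If $\gamma_t=1/t$, it holds for *any* noise satisfying almost surely

$$|U^1+\dots+U^t|=O\big(t/\log^{1+\epsilon}t\big)\quad\text{for some }\epsilon>0.$$

Indeed, $t_k$ grows geometrically, and summation by parts gives $N_k=O(k^{-1-\epsilon})$.

For general steps, we speak of *martingale noise* when the following holds for a filtration $(\mathcal F_t)$ to which $X^t$ and $Z^{t-1}$ are adapted:

$$U^t=Z^t+W^t,\quad \mathbf E(Z^t\mid\mathcal F_t)=0,\quad \sup_t\mathbf E|Z^t|^2<\infty,\quad \sum\gamma_t|W^t|<\infty\ \text{ a.s.} \tag{4}$$

This includes the noise of [7]. Under (4), for non-increasing steps and $1\le\nu\le2$,

$$\sum\gamma_t^{1+\nu/2}<\infty\quad\text{implies}\quad\sum N_k^\nu<\infty\ \text{ a.s.} \tag{5}$$

To see this, note that the contributions of $W^t$ to the $N_k$ are summable. By Doob's inequality, the contribution of $Z^t$ to $N_k$ has $\nu$-th moment $O(\gamma_{t_k}^{\nu/2})$. Finally, $\gamma_{t_k}^{\nu/2}\le4L\sum_{t_{k-1}\le t<t_k}\gamma_t^{1+\nu/2}$. For $\nu=2$, Doob's inequality gives (5) without monotonicity.

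We begin with the deterministic inequality on which convergence rests.

## 2 An inequality for closed chains of trajectories

In this section we use only the properties of $K$ in B1 and condition B2. Put

$$\beta=1+2LM/c,\qquad A=8\beta^2,\qquad C_0=4\cdot10^6\beta^4.$$

All curves are Lipschitz. A *chain* is a curve in $K$ made of finitely many *arcs* and *jumps*. An arc is a piece of a non-constant trajectory of (3), run forward for a finite time. A jump is a straight segment. The *cost* of a chain is the total length of its jumps. This way of measuring chains goes back to Easton [5].

**Theorem 1.** *Let $K$ be as in B1, and let B2 hold.*

*(a) A closed chain of cost $w$ has diameter at most $C_0w$.*

*(b) Suppose a chain of cost $w$ and diameter $D$ passes successively through points $z_0,\dots,z_n$ with $|z_i-z_{i-1}|\ge\epsilon>0$. Then, with an absolute constant $C$,*

$$n\le C\beta^{10}\,(D/\epsilon)^2\,(1+w/\epsilon).$$

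On the line, (a) is evident, because a point can be crossed by trajectories in one direction only. In higher dimensions we shall show that the outgoing and returning parts of a cheap closed chain would have to meet at a point where both follow the flow, in opposite directions. We need four lemmas.

A *form* is a finite sum $\omega=\sum\varphi_i\,d\psi_i$, where the functions are Lipschitz on $\mathbf R^m$. We say that it has *curl at most $\kappa$* if $|\int_{F(\partial Q)}\omega|\le\kappa\,a(F)$ for all Lipschitz $F$. Green's formula gives

$$\int_{F(\partial Q)}\varphi\,d\psi=\int_Q\det D(\varphi\circ F,\psi\circ F).$$

At a point of differentiability, rotate the coordinates so that $\partial_1F\perp\partial_2F$. The area element is then $|\partial_1F||\partial_2F|$. Estimating the integrand, we obtain the following:

- the form $\langle g,dx\rangle$ has curl at most $2L$;
- a form $\sum\varphi_i\,d\psi_i$ has curl at most 2 if all the functions are 1-Lipschitz and the $\varphi_i$ have disjoint supports.

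The first lemma is a quantitative version of Bendixson's argument.

**Lemma 1.** *Let $\omega$ have curl at most $\kappa$. There is a function $V_\omega$ on $K$ such that, for every curve $\sigma$ in $K$ from $x$ to $y$,*

$$\Big|V_\omega(x)-V_\omega(y)-\int_\sigma\omega\Big|\le\frac{\kappa M}{c}\int_\sigma|g|\,|dx|.$$

*The left side vanishes if $\sigma$ is an arc.*

**Proof.** Let $\Lambda_T(\sigma)$ be the integral of $\omega$ along the following path: from $x$ along its trajectory to $\Phi_Tx$, then along $\Phi_T\circ\sigma$, then backwards along the trajectory of $y$ to $y$. Thus $\Lambda_0(\sigma)=\int_\sigma\omega$.

Up to sign, $\Lambda_{T+\delta}-\Lambda_T$ is the integral over the boundary of $\Phi_T\circ F$, where $F(u,s)=\Phi_s(\sigma(u))$, $0\le s\le\delta$. Since $|\partial_sF|\le e^{L\delta}|g(\sigma(u))|$ and $|\partial_uF|\le e^{L\delta}|\sigma'(u)|$, condition B2 gives

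$$|\Lambda_{T+\delta}-\Lambda_T|\le\kappa Me^{-cT}\,\delta e^{2L\delta}\int_\sigma|g|\,|dx|.$$

Let $\delta\to0$ and integrate over $T$. We find that $\Lambda=\lim_{T\to\infty}\Lambda_T$ exists and that $|\Lambda-\Lambda_0|$ obeys the asserted bound.

If $\sigma$ is closed, it bounds a cone in $K$, and $\Lambda_T(\sigma)=\int_{\Phi_T\circ\sigma}\omega\to0$ by B2. Moreover, $\Lambda$ is additive and changes sign when a curve is reversed. Hence $\Lambda(\sigma)=V_\omega(x)-V_\omega(y)$ for some function $V_\omega$. For an arc, $\Lambda_T=\Lambda_0$ for all $T$. ∎

Write $V$ for the function corresponding to $\langle g,dx\rangle$. Then

$$V(x)-V(\Phi_Tx)=\int_0^T|g(\Phi_sx)|^2ds,\qquad |V(x)-V(y)|\le\beta\int_{[x,y]}|g|\,|dx|. \tag{6}$$

This function is constant on any segment of roots, so it cannot by itself give convergence to a point.

**Lemma 2.** *If $\Gamma$ is a closed chain of cost $w$ and $\omega$ has curl at most 2, then $|\int_\Gamma\omega|\le Aw^2$.*

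**Proof.** Let $l$ be the length of $\Gamma$ and $G=\max_\Gamma|g|$. The decrease of $V$ along the arcs equals its net increase along the jumps. So by (6) the integral of $|g||dx|$ over the arcs is at most $\beta Gw$, and over all of $\Gamma$ it is at most $2\beta Gw$.

At distance $r$ from the point of maximum, $|g|\ge G-Lr$. The same integral is therefore at least $\frac12G\min(l,G/L)$. Hence

$$\min(l,G/L)\le4\beta w,$$

which also holds if $G=0$.

If $l\le4\beta w$, span $\Gamma$ by a cone with vertex on $\Gamma$. Its area is at most $l^2/4$, so $|\int_\Gamma\omega|\le8\beta^2w^2$. If $G\le4\beta Lw$, sum Lemma 1 over the arcs and jumps. This gives $|\int_\Gamma\omega|\le(2M/c)Gw\le4\beta^2w^2$. ∎

Next we test a closed curve against a form built from distance functions. Such forms are used by Wenger [17] to characterize metric trees.

**Lemma 3.** *Let a closed chain of cost $w$ be divided into two curves $P$ and $P'$. Let $0\le a<b$, and suppose that one end of $P$ is at distance at most $a$ from a point $z$ and the other at distance at least $b$. Then there are $p\in P$ and $q\in P'$ with*

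$$a\le|p-z|\le b,\qquad |p-q|\le\frac{Aw^2}{b-a}.$$

**Proof.** Let $\rho$ be the distance between $P'$ and the part of $P$ in the shell $a\le|x-z|\le b$. Put $\varphi(x)=\min(\operatorname{dist}(x,P'),\rho)$, and let $\psi(x)$ be $|x-z|$ truncated to $[a,b]$.

On $P'$ we have $\varphi=0$. On $P$ we have $\varphi=\rho$ inside the shell, while $\psi$ is locally constant outside it. So the integral of $\varphi\,d\psi$ over the chain is $\pm\rho(b-a)$. Apply Lemma 2. ∎

Call a chain *taut* if the cost of each of its portions is at most the distance between the ends of that portion.

*Every chain can be replaced by a taut one with the same ends and no greater cost.* Indeed, select some of its arcs and a sub-arc, possibly a single point, of each. Join the initial point, these sub-arcs in their original order, and the final point by single jumps. The resulting chains form finitely many compact families, so one of them has least cost. Suppose a portion of it from $p$ to $q$ cost more than $|p-q|$. Replacing that portion by a jump and merging consecutive jumps would give a cheaper chain of the same kind.

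**Lemma 4.** *If $p,z,q$ lie in this order on a taut chain, then $|p-z|$ and $|q-z|$ are at most $20A|p-q|$.*

**Proof.** Fix the position of $z$, and maximize $|p-z|-20A|p-q|$ over $p$ before $z$ and $q$ after it. Suppose the maximum is positive. For a maximizing pair put $d=|p-z|$ and $r=|p-q|$. Then $r>0$, since otherwise the portion between $p$ and $q$ would be a closed arc, contrary to (6).

Close this portion by a jump from $q$ to $p$. The closed chain costs at most $2r$. Apply Lemma 3 to the portion $P$ from $p$ to $z$, with

$$b=d-2r,\qquad a=b-8Ar\ge d-9Ar>0.$$

We obtain $p'\in P$ and $q'\in P'$ with $a\le|p'-z|\le b$ and $|p'-q'|\le r/2$. Since $|q'-z|<d-r$, the point $q'$ is not on the closing jump. So it lies after $z$ on the original chain. But

$$|p'-z|-20A|p'-q'|\ge d-19Ar>d-20Ar,$$

contrary to maximality. The bound for $|q-z|$ is proved in the same way, with $P$ the portion from $z$ to $q$. ∎

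**Proof of Theorem 1.** (a) Take distinct points $x,y$ on the chain. Replace its two parts by taut chains, $I$ from $x$ to $y$ and $J$ from $y$ to $x$. Let $\mu$ be the length measure on their jumps, counted with multiplicity. Its total mass is at most $w$. Set

$$\delta=\frac1{144A},\qquad\eta=\frac{\delta}{62A}.$$

We claim that each $z\in I$ is the center of an open ball $B(z,R)$ with $\mu(B(z,R))>\eta R$. Granting this, compactness and Vitali's covering lemma give disjoint balls of this kind, with radii $R_i$, whose triples cover $I$. Since $I$ joins $x$ to $y$,

$$|x-y|\le6\sum R_i\le6w/\eta\le C_0w.$$

Assume, contrary to the claim, that for some $z\in I$

$$\mu(B(z,R))\le\eta R\quad\text{for all }R>0. \tag{7}$$

As $\eta<1$, the point $z$ lies on no jump of positive length. So it lies on an arc, and $g(z)\ne0$.

A *frame* consists of points $p_1,p_2$ on $I$ and $q_1,q_2$ on $J$ such that:

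- $p_1,z,p_2$ occur in this order on $I$, and $q_2,q_1$ in this order on $J$;
- $|p_i-q_i|\le\delta|p_i-z|$ for $i=1,2$;
- the *size* $R=\max_i|p_i-z|$ is positive.

One frame is given by $p_1=q_1=x$, $p_2=q_2=y$. The *loop* of a frame follows $I$ from $p_1$ to $p_2$, jumps to $q_2$, follows $J$ to $q_1$, and jumps to $p_1$.

By Lemma 4, the part of the loop on $I$ stays within $20AR$ of $z$. Since $|q_1-q_2|\le3R$, the part on $J$ stays within $60AR$ of $q_1$. Hence the loop lies in $B(z,62AR)$. By (7), its cost is at most

$$62A\eta R+2\delta R=3\delta R. \tag{8}$$

We now shrink the frame. Suppose $|p_1-z|=R$; the other case is symmetric. Apply Lemma 3 to the loop, with $P$ the portion from $p_1$ to $z$, $a=R/4$ and $b=R/2$. We get $p\in P$ and a point $q$ on the rest of the loop with

$$R/4\le|p-z|\le R/2,\qquad|p-q|\le36A\delta^2R=\delta R/4\le\delta|p-z|.$$

The point $q$ is not on the jump from $q_1$ to $p_1$, which stays at distance at least $(1-\delta)R$ from $z$. Suppose $q$ were on $I$ after $z$, or on the jump from $p_2$ to $q_2$. Then $p$ would be within $5\delta R/4$ of a point of $I$ after $z$. Lemma 4 would give $R/4\le25A\delta R=25R/144$, which is false.

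Thus $q$ lies on $J$ between $q_2$ and $q_1$, and replacing $(p_1,q_1)$ by $(p,q)$ gives a new frame. After at most two such replacements the size is at most $R/2$. So there are frames of arbitrarily small size.

Put $e=g(z)/|g(z)|$. Take a frame so small that $\langle g,e\rangle\ge|g|/2$ on $B(z,62AR)$. The integral of $\langle e,dx\rangle$ over its loop is zero, so the total length of the arcs is at most twice the cost. By (8), the loop has length at most $9\delta R<R$. But it contains $z$ and a point at distance $R$ from $z$. This contradiction proves (a).

(b) We may assume $n\ge1$, so that $D\ge\epsilon$. Put $\rho=\epsilon/(7C_0)$, and suppose first that $w\le\rho$.

Let $P_i$ be the portion from $z_{i-1}$ to the first subsequent point at distance $\epsilon$ from $z_{i-1}$. Let $E_i$ be its part in the shell $\epsilon/3\le|x-z_{i-1}|\le2\epsilon/3$. Every point of the chain before or after $P_i$ is at distance more than $\rho$ from $E_i$. Otherwise one additional jump would create a closed chain of cost at most $2\rho$ and diameter at least $\epsilon/3$, contrary to (a).

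Put $\varphi_i=\max(\rho/2-\operatorname{dist}(\cdot,E_i),0)$, and let $\psi_i$ be $|x-z_{i-1}|$ truncated to $[\epsilon/3,2\epsilon/3]$. The $\varphi_i$ have disjoint supports, and the integral of $\sum\varphi_i\,d\psi_i$ along the chain equals $n\rho\epsilon/6$. Close the chain by a jump, which contributes at most $\rho D/2$ in absolute value. Lemma 2 gives

$$n\rho\epsilon/6\le A(D+\rho)^2+\rho D/2\le2AD^2,$$

that is, $n\le84AC_0(D/\epsilon)^2$.

In general, cut the chain into at most $1+w/\rho$ portions of cost at most $\rho$. Each cut separates at most one pair $z_{i-1},z_i$. Hence $n\le85AC_0(D/\epsilon)^2(1+w/\rho)$. The theorem is proved. ∎

## 3 Strong convergence of the procedure

Our main result on the procedure is the following.

**Theorem 2.** *Let $g$ be Lipschitz, and let B1–B3 hold. Then, with probability 1, either $X^t$ converges to a root of $g$ or $|X^t|\to\infty$. If some bounded set is visited by every forward trajectory of (3) in $K$, in particular if $K$ is compact, then $X^t$ converges to a root with probability 1.*

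*Condition B3 holds for martingale noise (4) and non-increasing steps with $\sum\gamma_t^{3/2}<\infty$.*

Fix an elementary outcome for which $X^t\in K$ eventually. Write $x_k=X^{t_k}$ and $G_k=|g(x_k)|$. Let $\bar\gamma_k$ be the largest step in the $k$-th window, so that $\sum\bar\gamma_k^2<\infty$. Put

$$r_k=\bar\gamma_kG_k+2N_k.$$

**Lemma 5.** *For all large $k$,*

$$|x_{k+1}-\Phi_{\tau_k}x_k|\le r_k,\qquad\max_{t_k\le t\le t_{k+1}}|X^t-x_k|\le2G_k/L+2N_k. \tag{9}$$

*Suppose that $\sum N_k^2<\infty$, and that either $|X^t|$ does not tend to infinity or $V$ is bounded below. Then $\sum G_k^2<\infty$.*

**Proof.** Once $\gamma_t\le1/(4L)$, we have $\tau_k\le1/(2L)$. By the Lipschitz property,

$$e^{-Ls}G_k\le|g(\Phi_sx_k)|\le e^{Ls}G_k. \tag{10}$$

For $t_k\le t\le t_{k+1}$ put $s_t=\sum_{t_k\le j<t}\gamma_j$, and let $\Delta$ be the maximum of $|X^t-\Phi_{s_t}x_k|$. Subtracting the integral form of (3) from (1), we obtain

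$$\Delta\le L\tau_k\Delta+\tfrac12Le^{1/2}G_k\sum_{t_k\le j<t_{k+1}}\gamma_j^2+N_k\le\tfrac12\Delta+\tfrac12\bar\gamma_kG_k+N_k.$$

Thus $\Delta\le r_k$. Since $|\Phi_{s_t}x_k-x_k|\le G_k/L$, this proves (9).

By (6) and (10), for large $k$,

$$V(x_{k+1})-V(x_k)\le-\frac{G_k^2}{6L}+\beta\Big(e^{1/2}G_kr_k+\frac L2r_k^2\Big)\le-\frac{G_k^2}{12L}+9\beta^2Lr_k^2.$$

When $\bar\gamma_k\le1/(21\beta L)$, it follows that

$$V(x_{k+1})-V(x_k)\le-\frac{G_k^2}{24L}+72\beta^2LN_k^2.$$

So $\sum G_k^2<\infty$ whenever $V(x_k)$ is bounded below along a subsequence.

It remains to consider the case where $|X^t|$ does not tend to infinity. We have $r_k=o(1+|x_k|)$, and $|x|\le \mathrm{const}\cdot(1+|\Phi_sx|)$ for $0\le s\le1/(2L)$. Since $\Delta\le r_k$, the relation $|x_k|\to\infty$ would imply $|X^t|\to\infty$. Hence $x_k$ has a bounded subsequence, on which $V$ is bounded by (6). ∎

**Proof of Theorem 2.** Suppose $|X^t|$ does not tend to infinity. Lemma 5, B3 and the Cauchy–Schwarz inequality give $\sum r_k<\infty$. For large $k$, join $x_k$ to $x_{k+1}$ by the trajectory up to $\Phi_{\tau_k}x_k$, followed by a jump. This costs at most $r_k$.

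Take a subsequence $x_{k_i}\to\theta$. Close the chain from $x_{k_i}$ to $x_{k_j}$ by a jump, apply Theorem 1(a), and let $j\to\infty$. We obtain

$$\sup_{k\ge k_i}|x_k-x_{k_i}|\le C_0\Big(\sum_{k\ge k_i}r_k+|x_{k_i}-\theta|\Big).$$

The right side tends to zero, so $x_k\to\theta$. Since $G_k\to0$, we have $g(\theta)=0$, and $X^t\to\theta$ by (9).

Now let every trajectory in $K$ visit a bounded set $S\subset K$. By (6), $V\ge\inf_SV>-\infty$, so again $\sum r_k<\infty$. Fix a large index $n$. Follow the chain from $x_n$ to any later $x_k$, continue along the trajectory of $x_k$ to a point of $S$, and jump back to $x_n$. Theorem 1(a) gives

$$|x_k-x_n|\le C_0\Big(\sum_{j\ge n}r_j+\sup_{y\in S}|y-x_n|\Big).$$

This excludes $|X^t|\to\infty$. The last assertion is (5) with $\nu=1$. The theorem is proved. ∎

The proof also bounds the number of oscillations. Let $K$ have finite diameter $D$, and let $X^t\in K$ and $\gamma_t\le1/(4L)$ for all $t$. Then (9) holds from the start, and $G_k\le LD$ because $K$ contains a root. So Theorem 1(b) applies to any subsequence of $X^{t_k}$, with $w\le\sum_k(LD\bar\gamma_k+2N_k)$. The resulting bound involves neither $m$ nor the set of roots.

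Smoothness of $g$ permits longer steps.

**Theorem 3.** *Let B1, B2 and (4) hold, and let $Dg$ be locally Hölder of order $\alpha\in(0,1]$. If $\alpha<1$, assume that the steps are non-increasing and $\sum\gamma_t^{(3+\alpha)/2}<\infty$. If $\alpha=1$, assume only (2). Then, with probability 1, either $X^t$ converges to a root or $|X^t|\to\infty$.*

**Proof.** Put $\nu=1+\alpha$. By (5), $\sum N_k^\nu<\infty$ almost surely.

For $g\in C^1$, let $a_s(x)$ be the product of the two largest singular values of $D\Phi_s(x)$, with $a_s=0$ if $m=1$. Testing on small plane squares inside $K$ and using continuity, we see that B2 is equivalent to

$$a_s(x)\le Me^{-cs},\qquad x\in K,\ s\ge0. \tag{11}$$

At a root $\theta\in K$ we have $D\Phi_s=\exp(sDg(\theta))$. So the sum of any two eigenvalues of $Dg(\theta)$, counted with multiplicity, has real part at most $-c$.

If $Dg(\theta)$ is singular, there are therefore affine coordinates $x=(u,v)\in\mathbf R\times\mathbf R^{m-1}$, centered at $\theta$, in which $Dg(\theta)=\operatorname{diag}(0,H)$ with $H$ stable. By the implicit function theorem, the $v$-component of $g$ vanishes near $\theta$ exactly on a curve $\pi(u)=(u,\chi(u))$ with $\alpha$-Hölder derivative. All nearby roots lie on this curve.

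Call a root in $K$ *flat* if it is an interior point of a regular $C^1$ curve of roots. Then $Dg(\theta)$ is singular and $g(\pi(u))=0$ for all small $u$. We first study the procedure near a flat root.

Choose a Euclidean norm $\|\cdot\|$ on $\mathbf R^{m-1}$ in which $H$ is strictly dissipative, and put $d(x)=\|v-\chi(u)\|$. Near $\theta$ we have $|g|\le Cd$, and along trajectories

$$\frac d{ds}(v-\chi(u))=(H+o(1))(v-\chi(u))\quad\text{as }x\to\theta.$$

So $d$ decreases exponentially, during time $1/(2L)$, along trajectories starting in a sufficiently small open ball $O$ about $\theta$. Write $d_j=d(x_j)$. If $x_j,x_{j+1}\in O$ and $j$ is large, (9) gives $d_{j+1}\le\varrho d_j+CN_j$ with a constant $\varrho<1$. By Young's convolution inequality, for every late run $x_k,\dots,x_l$ in $O$,

$$\sum_{j=k}^ld_j^\nu\le C\Big(d_k^\nu+\sum_{j\ge k}N_j^\nu\Big). \tag{12}$$

Zero is a simple eigenvalue of $Dg(\pi(u))$, with eigenvector $\pi'(u)$. Let $n(u)$ be the left null vector normalized by $\langle n(u),\pi'(u)\rangle=1$. It is $\alpha$-Hölder in $u$. Put

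$$\psi(x)=u+\langle n(u),x-\pi(u)\rangle.$$

Since $\psi(\pi(u))=u$, this function separates the roots in $O$. For $x,\tilde x\in O$,

$$\begin{aligned}\psi(\tilde x)-\psi(x)-\langle n(u),\tilde x-x\rangle&=\tilde u-u-\langle n(u),\pi(\tilde u)-\pi(u)\rangle+\langle n(\tilde u)-n(u),\tilde x-\pi(\tilde u)\rangle\\&=O\big(|\tilde u-u|^\nu+|\tilde u-u|^\alpha d(\tilde x)\big).\end{aligned}$$

Let $u_j$ be the first coordinate of $x_j$. By (9), all $X^t$ in the $j$-th window lie within $C(d_j+N_j)$ of $\pi(u_j)$. Since $n(u_j)$ annihilates the linear part of $g$ at that root, $\langle n(u_j),g(X^t)\rangle=O(d_j^\nu+N_j^\nu)$. Summing the increments of $\psi$ and using (12), we obtain

$$\psi(x_l)-\psi(x_k)=\sum_{j=k}^{l-1}\Big\langle n(u_j),\sum_{t_j\le t<t_{j+1}}\gamma_tU^t\Big\rangle+O\Big(d_k^\nu+\sum_{j\ge k}N_j^\nu\Big). \tag{13}$$

Extend the first sum on the right over all $j$ with $x_j\in O$. By (4), it is the sum of a martingale bounded in $L^2$ and an absolutely convergent series. So it converges almost surely. Countably many balls $O$ cover all flat roots. Fix an outcome for which all the corresponding series converge, $\sum N_k^\nu<\infty$, and $X^t\in K$ eventually.

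Suppose $X^t$ neither converges to a root nor tends to infinity. By Lemma 5, $g(x_k)\to0$ and $x_{k+1}-x_k\to0$, while $x_k$ has a limit point but no limit. This has the following consequence.

(R) *For each limit point $\theta_0$ and each small $\epsilon>0$, there is a sequence of ever later runs $x_k,\dots,x_l$ in the closed $\epsilon$-ball about $\theta_0$. Their first points tend to $\theta_0$, and their last points tend to a root $\theta_1$ on the boundary of the ball.*

In particular, $\theta_0$ is not an isolated root, so $Dg(\theta_0)$ is singular. For small $\epsilon$, all roots in the ball lie on the corresponding curve $\pi$, and $\theta_1=\pi(u^*)$ with $u^*\ne0$. The first coordinates of the runs become dense in the interval between $0$ and $u^*$. Hence $\pi(u)$ is a limit point, and a root, for every $u$ in that interval. So $\pi(u^*/2)$ is a flat limit point.

Apply (R) at this point, with $\epsilon$ so small that the runs lie in one of the chosen balls $O$. Along these runs the left side of (13) has a non-zero limit, while the right side tends to zero. This contradiction proves the theorem. ∎

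The conditions on the steps in Theorems 2 and 3 are exact, even for bounded independent noise.

**Theorem 4.** *Let $0\le\alpha<1$, and let non-increasing steps satisfy (2) and $\sum\gamma_t^{(3+\alpha)/2}=\infty$. There are a Lipschitz function $g$ on $\mathbf R^3$, with $\alpha$-Hölder Jacobian if $\alpha>0$, and independent errors with $\mathbf EU^t=0$ and $|U^t|\le1$, with the following property. For $X^1=0$, conditions B1 and B2 hold with a compact $K$, and with probability 1 the procedure does not converge.*

**Proof.** Put $\nu=1+\alpha$ and $K=[0,1]\times[-1,1]^2$. Near $K$ let

$$g(x,y,z)=\big((1-x)|y|^\nu-x|z|^\nu,\ -y,\ -z\big),$$

and cut $g$ off smoothly further away. The set $K$ is invariant, and there

$$\Phi_s(x,y,z)=(f_s(x,y,z),\,e^{-s}y,\,e^{-s}z).$$

The equation for $f_s$ is linear, with a non-positive coefficient of $f_s$. Comparing two solutions shows that $f_s$ is 1-Lipschitz in each variable, for all $s$. Every $2\times2$ minor of $D(\Phi_s\circ F)$ contains a row with the factor $e^{-s}$. Hence B2 holds with $c=1$.

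Let $U^t=0$ until $\gamma_t\le1/2$. Afterwards $U^t$ will be $(0,\xi_t,0)$ or $(0,0,\xi_t)$, where the $\xi_t$ are independent symmetric signs. Then $X^t=(x^t,y^t,z^t)$ stays in $K$.

Suppose that from some time $n$ on only the first kind of noise is used. We claim that $x^t\to1$ almost surely. The part of $y^t$ produced after time $n$ is

$$\tilde y^t=\sum_{n\le j<t}\gamma_j\xi_j\prod_{j<i<t}(1-\gamma_i).$$

Since $\gamma_j^2\ge\frac12\gamma_t\,[1-(1-\gamma_j)^2]$, its variance is at least $\frac12\gamma_t\,[1-\prod_{n\le i<t}(1-\gamma_i)^2]$.

Put $S_T=\sum_{n\le t\le T}\gamma_t|\tilde y^t|^\nu$. The inequalities of Khintchine and Minkowski give $\mathbf ES_T\to\infty$ and $\mathbf ES_T^2\le C(\mathbf ES_T)^2$. By the Paley–Zygmund inequality, $P\{S_\infty=\infty\}>0$.

Note that $\sum_{t\ge n}\gamma_t\prod_{n\le i<t}(1-\gamma_i)\le1$. So neither the initial value $y^n$ nor finitely many signs affect divergence of the series. By the zero–one law, $\sum\gamma_t|y^t|^\nu=\infty$ almost surely. The same bound gives $\sum\gamma_t|z^t|^\nu<\infty$. The claim now follows from

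$$0\le1-x^{t+1}\le(1-\gamma_t|y^t|^\nu)(1-x^t)+\gamma_t|z^t|^\nu.$$

Symmetrically, $x^t\to0$ if only the second kind of noise is used from some time on. We can therefore alternate the two kinds over deterministic periods, chosen successively as follows. At the end of the $i$-th period, with probability at least $1-2^{-i}$, we have $x^t>3/4$ if $i$ is odd and $x^t<1/4$ if $i$ is even. The Borel–Cantelli lemma completes the proof. ∎

## 4 Checking the hypotheses: urn schemes and games

Let $m\ge2$, and let $K$ be as in B1. Denote by $\lambda_1(x)\ge\lambda_2(x)$ the two largest eigenvalues of the symmetric part of $Dg(x)$, which exists almost everywhere. The following test is standard for $C^1$ systems [9, 14]. We include the extension to Lipschitz ones.

**Proposition 1.** *Let $h$ be a $C^1$ function lying between two positive constants on $K$, and let $c>0$. If*

$$h\,(\lambda_1+\lambda_2)+\langle\nabla h,g\rangle\le-c\,h\quad\text{almost everywhere in }K, \tag{14}$$

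*then B2 holds with $M=\sup_Kh/\inf_Kh$.*

For $m=2$, the left side of (14) is Dulac's expression $\operatorname{div}(hg)$.

**Proof.** The maps $\Phi_s$ are bi-Lipschitz. So, by Fubini's theorem, almost every trajectory in $K$ spends almost all its time at points where $Dg$ exists and (14) holds. Differentiate the integral form of (3) in the weak sense. For fixed $s$ and almost every $x$, this shows that $D\Phi_s(x)$ is given by the variational equation.

Under that equation, the logarithmic derivative of the area of a parallelogram is the trace of $Dg$ on its plane. This is at most $\lambda_1+\lambda_2$. Hence (11) holds almost everywhere.

If $F$ takes values in the interior of $K$, Fubini's theorem now gives B2 for almost every small translate of $F$. Any Lipschitz $F:Q\to K$ is a uniform limit of such maps, obtained by a homothety and a translation. Area is lower semicontinuous under uniform convergence with bounded Lipschitz constants, so B2 passes to the limit. ∎

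The second test needs no inequality away from the roots.

**Proposition 2.** *Let $K$ be compact and $g\in C^1$. Then B2 holds if and only if both of the following hold:*

*(i) every trajectory of (3) in $K$ converges;*

*(ii) at every root in $K$, the sum of any two eigenvalues of $Dg$, counted with multiplicity, has negative real part.*

**Proof.** We derived (ii) from (11) above. For (i), apply Theorem 1(a) to the pieces of a trajectory between close approaches to one of its limit points, each closed by a jump.

The converse is a standard compactness argument. The functions $a_s$ are continuous, and $a_{s+s'}(x)\le a_{s'}(\Phi_sx)\,a_s(x)$. Let $\Phi_sx\to\theta$. By (ii), $a_T<1/2$ near $\theta$ for some $T>0$, so $a_{nT}(x)\to0$. Thus each $x\in K$ has a time $T_x>0$ and a neighborhood on which $a_{T_x}<1/2$. Take a finite subcover and concatenate these time intervals along any trajectory. This gives (11). ∎

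Together with Theorems 2 and 3, this justifies the passage from trajectories to the procedure proposed in [7], in any dimension, under a different condition at the roots.

**Corollary 1.** *Let B1 hold with compact $K$, and let $g\in C^1$ satisfy (i) and (ii). Then $X^t$ converges almost surely to a root under B3. If $Dg$ is locally Lipschitz, conditions (2) and (4) suffice in place of B3.*

Condition (ii) admits stable roots, continua of roots, and saddles whose single positive eigenvalue is smaller than every rate of contraction. Suppose, as in [7], that in addition there are finitely many roots, each linearly stable or linearly unstable, and that the unstable ones are attained with probability zero. Then the limit is a stable root. Conditions for such unattainability are given in [11, 12].

Consider next an urn with $m+1$ colors, to which one ball is added at each step. Let $X^t$ be the vector of proportions of the first $m$ colors. It belongs to the simplex $T_m=\{x:x_i\ge0,\ \sum x_i\le1\}$. Let $f(X^t)$ be the vector of conditional probabilities of adding these colors. Then (1) and (4) hold with $g(x)=f(x)-x$ and $\gamma_t=1/(t+\mathrm{const})$. We extend $f$ to $\mathbf R^m$ by projection onto $T_m$. Theorem 2 and Proposition 1 with $h=1$ give the following.

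**Corollary 2.** *Let $f:T_m\to T_m$ be Lipschitz. Suppose that, for some $c>0$, the two largest eigenvalues of the symmetric part of $Df$ have sum at most $2-c$ almost everywhere. Then the proportions converge almost surely to a fixed point of $f$.*

Finally, consider repeated play of a $2\times2$ game. Let $x,y$ be the frequencies with which the two sides have used their first actions. Suppose they use these actions again with conditional probabilities $b_1(y)$ and $b_2(x)$. Then $K=[0,1]^2$ and $g(x,y)=(b_1(y)-x,\ b_2(x)-y)$, so that $\operatorname{div}g=-2$.

**Corollary 3.** *For arbitrary Lipschitz response functions $b_1,b_2:[0,1]\to[0,1]$, the frequencies converge almost surely to a solution of $x=b_1(y)$, $y=b_2(x)$.*

This removes the countability assumption on the equilibria from the convergence theorem of Benaïm and Hirsch [4].

## 5 Conclusions

When the mean flow contracts areas, a closed excursion requires perturbations whose total size is proportional to its diameter, as it does on the line. For summable noise this gives convergence to a single root whenever the procedure does not escape to infinity, whatever the set of roots and the dependence in the noise.

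Two questions are not settled here. The first is the best order of $C_0$ in $\beta$: a weakly damped rotation of the plane shows that it is at least $\beta$, while our proof gives $\beta^4$. The second is which roots are attained with positive probability. Condition B3 allows the noise to vanish, so the answer requires further hypotheses.
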